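# When model-free barrier feedback is almost everywhere safe in a safe set that changes topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) certifies that every state of a safe set can be kept safe. No such certificate exists once moving constraints close a passage of that set. In this paper, we determine what model-free feedback still achieves. We consider unknown Lipschitz systems of any relative degree with a positive definite input gain and internal dynamics without finite escape. For relative degree two or higher, the output derivatives may enter only the drift, with a known degree of polynomial growth. The safe outputs form a bounded set described by finitely many smooth, possibly nonconvex constraints. The controller is the funnel-type law $k\nabla b/b$ for the product $b$ of the constraints, followed by a high-gain cascade. It uses neither a model nor the velocity or future of the constraints.

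We show that a trajectory can reach the boundary only where the constraint gradients are positively dependent. Nondegenerate points of this kind with $\iota$ escape directions attract a set of initial states of codimension at least $\iota$. For generic time-varying constraints, the law is therefore safe from almost every state, at every initial time, if and only if no component of the safe set shrinks to a point. For such constraints, and in the worst case over the initial time, no locally Lipschitz feedback loses a set of smaller Hausdorff dimension, even if it knows the model and the future.

## I. Introduction

Safety guarantees for nonlinear systems are usually obtained by rendering a set forward invariant. This is possible without a model if the set is a tube around a reference [1], [2]. Among moving obstacles, however, the safe set does not keep its shape. Obstacles meet, passages close, and the set may split. Some states are then necessarily caught, so that forward invariance fails for every Lipschitz feedback. The question is how many states must be lost, and whether a model or a motion planner is needed to lose no more. This paper answers both parts for generic constraints.

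### Related work

*Control barrier functions* enforce safety through an inequality on the input, which is evaluated with a model [3]. Several constraints can be combined if their inequalities are compatible [4]. Topological obstructions to the existence of CBFs are studied in [5].

*Funnel control* [6] and prescribed performance control [7] need only structural information on the system. Lanza, Köhler, Dennstädt, Berger and Worthmann [1] wrote the funnel controller as $u=k\nabla b/b$ and proved that it is CBF-based for a ball around a reference. They treat higher relative degree in [2], and star-shaped funnels are considered in [8]. Closest to our setting is [9], where several time-varying constraints are merged into one smooth function. Every critical point of that function is assumed to be a global maximizer. This excludes the saddle that appears when a passage closes.

*Almost-everywhere guarantees* are known for navigation functions [10] and for gradient descent near strict saddles [11]. There, the exceptional trajectories converge asymptotically to an equilibrium of a regular system. Here, they reach a singularity of the feedback in finite time, and the directions normal and tangential to the constraints evolve on different time scales. The singular points themselves are familiar from parametric optimization [12] and from the Morse theory of hard spheres [13].

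### Contribution

We apply the law of [1] to a product of smooth constraints, which may even react to the output. We call a boundary point a *jam* if the active gradients are positively dependent. A nondegenerate jam has an index, which counts its escape directions.

- Solutions can end only at jams (Proposition 2).
- Nondegenerate jams of index $\iota$ attract a set of codimension at least $\iota$, for every system in the class (Theorem 1).
- If the constraints depend only on time and output, then shortly before such a jam closes at a nonzero rate, every locally Lipschitz feedback loses a set of codimension at most $\iota$ (Theorem 2).

For generic time-varying constraints, these results characterize almost-everywhere safety and show that the model-free law attains it whenever any locally Lipschitz feedback does (Corollary 1).

**Nomenclature.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\nabla$ for the gradient in $y$ unless indicated otherwise. Smooth means $C^\infty$. A matrix $g$, not necessarily symmetric, is positive definite if $\langle z,gz\rangle>0$ for all $z\ne0$. Hausdorff measure and dimension are denoted by $\mathcal H^j$ and $\dim_H$. The positive constants $c,C$ may change from line to line.

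## II. System class and control objective

In this section, we specify the systems, the constraints and the notion of safety.

**System class.** Let $r\ge1$ and consider
$$
y^{(r)}=f(\theta,y,\dot y,\dots,y^{(r-1)})+g(\theta,y)u,\qquad \dot\eta=q(\theta,y),\qquad \theta:=(t,\eta),\tag{1}
$$
with $y,u\in\mathbb R^m$, $t\in\mathbb R$ and state $x=(y,\dots,y^{(r-1)},\eta)\in\mathbb R^n$. The variable $\eta$ collects internal states of the plant and states of the environment. We set $Q:=(1,q)$, so that $\dot\theta=Q$.

**Assumption 1.** The functions $f,g,q$ are unknown and satisfy the following.

a) They are locally Lipschitz in all arguments, and $g$ is pointwise positive definite.

b) If $y$ is bounded on a bounded interval, then so is every corresponding solution $\eta$.

c) If $r\ge2$, an integer $d\ge1$ with the following property is known. For every compact set $K$ of pairs $(\theta,y)$ there is $C$ such that, for all $R\ge1$, both $\|f\|$ and the Lipschitz constant of $f$ on $K\times\{\|(\dot y,\dots,y^{(r-1)})\|\le R\}$ are at most $CR^d$.

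For $r=1$, this contains the class of [1], written in its normal form. Rigid manipulators with smooth inertia and potential satisfy it with $r=d=2$.

**Control objective.** Given constraints $b_1,\dots,b_N$, let
$$
\Omega:=\{(\theta,y)\mid b_i(\theta,y)>0,\ i=1,\dots,N\},\qquad \mathcal D:=\{(t,x)\mid(\theta,y)\in\Omega\}.
$$

**Assumption 2.** The functions $b_i$ are smooth. The outputs $y$ with $(\theta,y)\in\Omega$ form a bounded set whenever $t$ ranges over a bounded interval.

For example, $b_1$ may describe a funnel as in [1], and the other constraints may describe obstacles inside it.

Under a locally Lipschitz feedback $\mu:\mathcal D\to\mathbb R^m$, each $(t_0,x^0)\in\mathcal D$ has a unique maximal solution in $\mathcal D$, defined on some interval $[t_0,\omega)$. We call $x^0$ *safe* if $\omega=\infty$ and *lost* otherwise. The set of lost states at time $t_0$ is denoted by $\mathcal L(t_0)$. The objective is to make it as small as possible.

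## III. Main results

We first describe the boundary points at which states can be lost. We then introduce the control law, bound the set that it loses, and prove a matching bound for all feedbacks.

### A. Jams of the safe set

**Definition 1.** Let $b_i(\theta_*,y_*)\ge0$ for all $i$, and let $I$ be the set of the $s$ constraints that vanish there. The point $(\theta_*,y_*)$ is a *jam* if
$$
\sum_{i\in I}\lambda_i\nabla b_i=0\quad\text{for some }\lambda_i\ge0\text{ with }\sum_{i\in I}\lambda_i=1.
$$
The jam is *regular* if

- (R1) the gradients $\nabla b_i$, $i\in I$, span a space of dimension $s-1$, and all $\lambda_i$ are positive;
- (R2) the form $H:=\sum_{i\in I}\lambda_i\nabla^2b_i$ is nondegenerate on $\mathcal T:=\{\nabla b_i\mid i\in I\}^\perp$.

The *index* $\iota$ of a regular jam is the number of positive eigenvalues of $H$ on $\mathcal T$. Its *rate* is $\rho:=\sum_{i\in I}\lambda_i\langle\nabla_\theta b_i,Q\rangle$. It is *closing* if $\rho<0$, and it is a *trap* if $\iota=0$.

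Two discs that touch externally in the plane form a regular jam of index one. Three discs that enclose a vanishing gap form a trap.

At a closing jam, $\sum_i\lambda_ib_i$ vanishes and has derivative $\rho<0$ whatever the value of $\dot y$. Every continuously differentiable trajectory through this point therefore leaves $\{b_i\ge0\ \forall i\}$. Hence no CBF in the sense of [1, Def. 1] has this set as its safe set.

**Lemma 1.** Consider a regular jam with $I=\{1,\dots,s\}$. Near it there are smooth $\theta$-dependent coordinates $z=(w,\zeta)\in\mathbb R^{s-1}\times\mathbb R^{m-s+1}$ for $y$, vanishing at the jam, and smooth functions $\gamma(\theta)$ and $\hat b_i>0$, such that $b_i=\hat b_iw_i$ for $i\le s$, where
$$
w_s:=\gamma(\theta)+\tfrac12\langle\zeta,E\zeta\rangle-\sum_{i<s}w_i,\qquad \langle\zeta,E\zeta\rangle=\|\zeta_+\|^2-\|\zeta_-\|^2.\tag{2}
$$
Here $E$ is diagonal, $\zeta=(\zeta_+,\zeta_-)$ with $\zeta_+\in\mathbb R^\iota$, $\gamma(\theta_*)=0$, and $\langle\nabla_\theta\gamma,Q\rangle=\rho$ at the jam. The other constraints are bounded away from zero in this chart. The jams in the chart are exactly the points with $z=0$ and $\gamma(\theta)=0$.

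*Proof.* By (R1), any $s-1$ active gradients are independent. Complete $\hat w_i:=\lambda_ib_i$, $i<s$, to coordinates $(\hat w,\hat\zeta)$. The function $L:=\sum_{i\le s}\lambda_ib_i$ satisfies $\nabla L=0$ at the jam. Its Hessian in $\hat\zeta$ there represents $H$ on $\mathcal T$ and is thus nondegenerate. The Morse lemma with parameters [14, App. C.6] replaces $\hat\zeta$ by smooth coordinates $\zeta$, depending on $(\theta,\hat w)$, in which
$$
L=L_0(\theta,\hat w)+\tfrac12\langle\zeta,E\zeta\rangle .
$$
Since $\nabla L=0$, we have $\nabla_{\hat w}L_0=0$ and $\nabla_\theta L_0=\sum_i\lambda_i\nabla_\theta b_i$ at the jam. Write $L_0=\gamma(\theta)+\sum_{i<s}l_i(\theta,\hat w)\hat w_i$ with smooth $l_i$ vanishing there. With $w_i:=(1-l_i)\hat w_i$, the function $\lambda_sb_s=L-\sum_{i<s}\hat w_i$ equals (2).

The gradients of $w_1,\dots,w_s$ in $z$ are dependent only if $\zeta=0$, and every nontrivial relation involves all of them with equal weights. This gives the last claim. ∎

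At a trap, (2) reads $\sum_{i\le s}w_i+\frac12\|\zeta\|^2=\gamma(\theta)$. A closing trap is thus a connected component of the safe set that shrinks to a point.

Regularity is generic, as one expects from [12]. We include the short argument.

**Proposition 1.** Let $b_i=b_i(t,y)$ be smooth. For almost all $(a_i,c_i)_{i\le N}\in(\mathbb R^{m+1})^N$, every jam of the constraints $b_i+\langle a_i,y\rangle+c_i$ is regular and has $\rho\neq0$.

*Proof.* Denote the perturbed constraints again by $b_i$. For $\emptyset\ne J\subseteq I\subseteq\{1,\dots,N\}$ and $\lambda$ in the open simplex on $J$, consider
$$
\Psi(t,y,\lambda):=\Big((b_i)_{i\in I},\ \sum_{j\in J}\lambda_j\nabla b_j\Big).
$$
This map is a submersion in the parameters $(a_i,c_i)$. By parametric transversality [15, Ch. 2], zero is a regular value of all these maps for almost all parameters.

The domain has dimension $m+|J|$ and the target has dimension $m+|I|$. There are thus no zeros if $J\ne I$, so every multiplier at a jam is strictly positive. A second, independent linear relation would allow us to move $\lambda$ to the boundary of the simplex. This proves (R1).

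For $J=I$, the derivative $D\Psi$ is bijective at a jam. Surjectivity and $\sum_i\lambda_i\,\mathrm db_i=\rho\,\mathrm dt$ give $\rho\ne0$. Suppose that $\xi\in\mathcal T$ and $H\xi\perp\mathcal T$. Then $H\xi=-\sum_i\lambda'_i\nabla b_i$, and subtracting a multiple of $\lambda$ we may assume $\sum_i\lambda'_i=0$. Now $(0,\xi,\lambda')\in\ker D\Psi$, so $\xi=0$. This proves (R2). ∎

### B. Control law and collisions

Let $b:=\prod_ib_i$ and
$$
p:=\frac{\nabla b}{b}=\sum_i\frac{\nabla b_i}{b_i},\qquad S:=1+\sum_i\frac1{b_i}.
$$
Choose any $k>0$ and any smooth nominal command $u_0(t,y)$. With $M_1:=0$ and $M_j:=(d+1)(M_{j-1}+1)+2$, define
$$
\begin{aligned}
\alpha_1&:=u_0+kp,\\
e_j&:=y^{(j-1)}-\alpha_{j-1},\quad W_j:=S+\|e_j\|^2,\quad \alpha_j:=-W_j^{M_j}e_j\qquad(2\le j\le r),\\
u&:=\alpha_r .
\end{aligned}\tag{3}
$$
For $r=1$, this is the law $u=u_0+k\nabla b/b$ of [1] with a nominal input added. In general, it uses $t,y,\dots,y^{(r-1)}$ and the current values of $b_i$ and $\nabla b_i$.

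Replacing the output derivatives by $e=(e_2,\dots,e_r)$ is a smooth change of coordinates on $\mathcal D$. The closed loop becomes
$$
\dot y=a+\Gamma p,\qquad \dot e_j=-W_j^{M_j}G_je_j+h_j.\tag{4}
$$
Here $(a,\Gamma)=(f+gu_0,kg)$ if $r=1$, and $(a,\Gamma)=(u_0+e_2,kI)$ otherwise. Moreover, $(G_j,h_j)=(I,e_{j+1}-\dot\alpha_{j-1})$ for $j<r$, and $(G_r,h_r)=(g,f-\dot\alpha_{r-1})$. Set
$$
W:=S+\max_j\|e_j\|^2,\qquad \nu:=S^{-1}(1,1/b_1,\dots,1/b_N)\in[0,1]^{N+1}.
$$

**Lemma 2.** For $2\le j\le r$, we have $h_j=S^{M_j-1}\tilde h_j(\theta,y,e,\nu)$, where $\tilde h_j$ is locally Lipschitz, including on the boundary of the cube $[0,1]^{N+1}$. If $(\theta,y)$ is confined to a bounded set, then $\|h_j\|\le CW^{M_j-1}$.

*Proof.* Say that a function has *order* $\ell$ if it has both properties with exponent $\ell$. Orders add under products, and order $\ell$ implies order $\ell+1$. Locally Lipschitz functions of $(\theta,y)$ have order zero. The functions $1/b_i$, $e_j$, $W_j$, $\alpha_1$, $\dot y$ and $\dot b_i$ have order one. Hence $\dot S$ and $\dot\alpha_1$ have order $3\le M_2-1$.

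Let $2\le j<r$ and suppose that $\dot\alpha_{j-1}$ has order $M_j-1$. Then so does $h_j$. It follows successively that $\dot e_j$, $\dot W_j$ and $\dot\alpha_j$ have orders $M_j+1$, $M_j+2$ and $2M_j+2\le M_{j+1}-1$.

It remains to treat $f$. The vector $(\dot y,\dots,y^{(r-1)})$ has order $\ell:=M_{r-1}+1$, so it equals $S^\ell\xi$ with $\xi$ locally Lipschitz. Note that $M_r-1=(d+1)\ell+1$. By Assumption 1c), the function
$$
(\theta,y,\xi,\nu_0)\mapsto\nu_0^{(d+1)\ell+1}f(\theta,y,\nu_0^{-\ell}\xi)
$$
has essentially bounded first derivatives for $0<\nu_0\le1$ and bounded $(\theta,y,\xi)$. It therefore has a Lipschitz extension to $\nu_0=0$. Taking $\nu_0=1/S$ and using $\|f\|\le CW^{d\ell}$, we see that $f$ has order $M_r-1$. ∎

In the chart of Lemma 1, write $z=Z(\theta,y)$. The factors $\hat b_i$ and the inactive constraints contribute smooth terms to $p$. Thus (4) gives
$$
\dot z=\tilde a+\tilde\Gamma\tilde p,\qquad \tilde p=(\tilde p_w,\tilde p_\zeta):=\Big(\big(\tfrac1{w_i}-\tfrac1{w_s}\big)_{i<s},\ \tfrac{E\zeta}{w_s}\Big).\tag{5}
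$$
Here $\tilde a(\theta,z,e)$ and $\tilde\Gamma=(D_yZ)\Gamma(D_yZ)^\top$ are locally Lipschitz, and $\tilde\Gamma$ is positive definite.

**Proposition 2.** Let Assumptions 1 and 2 hold, and consider a maximal solution of (1), (3) with $\omega<\infty$. As $t\to\omega$, the following hold.

(i) $\theta(t)$ has a limit $\theta_*$, $S\to\infty$, $\int^\omega S\,\mathrm dt=\infty$, and $e\to0$.

(ii) For every limit point $y_*$ of $y(t)$, the point $(\theta_*,y_*)$ is a jam.

(iii) If one of these jams is regular, then $y(t)\to y_*$ and $\rho\le0$.

In case (iii), we say that the solution *ends at* this jam.

*Proof.* (i) By the assumptions, $y$ and $\theta$ are bounded. So is $\dot\theta$, and $\theta$ converges. If $r\ge2$, let $\bar e:=\max_j\|e_j\|$. A maximizing index $j$ satisfies $W_j=W$. By (4) and Lemma 2,
$$
\dot{\bar e}\le W^{M_j}(C/W-c\,\bar e)\tag{6}
$$
almost everywhere on $\{\bar e>0\}$. Hence $e$ is bounded. A maximal solution eventually leaves every compact subset of $\mathcal D$, so $b\to0$ and $S\to\infty$. Since $\|p\|\le CS$, the function $V:=-\log b$ satisfies
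$$
\dot V\le CS-c\|p\|^2.\tag{7}
$$
As $V\to\infty$, we obtain $\int^\omega S\,\mathrm dt=\infty$. For every $\epsilon>0$, (6) gives $\dot{\bar e}\le-c\epsilon S/2$ whenever $\bar e\ge\epsilon$ and $t$ is close enough to $\omega$. Thus $e\to0$.

(ii) Suppose that $(\theta_*,y_*)$ is not a jam. Then the convex hull of its active gradients misses zero, so some vector has a positive inner product with all of them. Hence there is $\delta>0$ such that $\|p\|\ge cS$ whenever $\|y(t)-y_*\|\le2\delta$ and $t$ is close to $\omega$. At such times, (7) gives $\dot V\le-cS^2$. The function $B:=b^{1/N}\ge1/S$ then satisfies
$$
\dot B=-B\dot V/N\ge cS\ge c\|\dot y\|.
$$
Start at a late time with $\|y-y_*\|<\delta$. Either $y$ stays in the ball of radius $2\delta$ and $B$ increases, or $y$ leaves it and $B$ reaches $c\delta$. Both contradict $B\to0$.

(iii) The limit set of $y$ is connected. By Lemma 1, a regular jam is isolated among the jams with the same $\theta_*$. Thus $y\to y_*$. If $\rho>0$, then $\dot\gamma>0$ near $\omega$, and (5) yields
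$$
-\frac{\mathrm d}{\mathrm dt}\sum_{i\le s}\log w_i=-\langle\tilde p,\dot z\rangle-\frac{\dot\gamma}{w_s}\le C\|\tilde p\|-c\|\tilde p\|^2\le C.
$$
This contradicts $w_i\to0$. ∎

Next, we show that a lost solution approaches all active constraints in a balanced way. In the chart of Lemma 1, define
$$
\beta:=w_s,\qquad v_i:=\frac{w_s}{w_i}-1\quad(i<s),\qquad \sigma:=\sum_{i\le s}w_i=\gamma+\tfrac12\langle\zeta,E\zeta\rangle .
$$
Conversely,
$$
\beta=\frac{\gamma(\theta)+\frac12\langle\zeta,E\zeta\rangle}{1+\sum_{i<s}(1+v_i)^{-1}},\qquad w_i=\frac{\beta}{1+v_i}.\tag{8}
$$

**Lemma 3.** If a solution of (1), (3) ends at any jam in this chart, then $v\to0$ and $\int^\omega\mathrm dt/\beta=\infty$.

*Proof.* For $s=1$, this follows from Proposition 2(i). Let $s\ge2$, $P:=\tilde p_w$ and
$$
\Lambda:=\sum_{i\le s}\log\frac{\sigma}{s\,w_i}\ge0.
$$
This is a continuous function of $v$. Its sublevel sets are compact in $(-1,\infty)^{s-1}$, and it vanishes only at $v=0$. Differentiating gives
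$$
\dot\Lambda=-\langle P,\dot w\rangle+D\dot\sigma,\qquad D:=\frac s\sigma-\frac1{w_s}=\frac1\sigma\sum_{i<s}w_iP_i .
$$
Hence $|D|\le\|P\|$, and consequently $\|\tilde p_\zeta\|\le\|\zeta\|(\|P\|+s/\sigma)$. Using (5) and $\dot\sigma=\dot\gamma+\langle E\zeta,\dot\zeta\rangle$, we obtain
$$
\dot\Lambda\le-c\|P\|^2+C\|P\|\big(1+\|\zeta\|\|P\|+\|\zeta\|/\sigma\big).
$$
Fix $\epsilon>0$. If $\Lambda\ge\epsilon$, then $\sigma\|P\|\ge w_s\|P\|=\|v\|\ge c_\epsilon>0$. Since $\sigma\to0$ and $\zeta\to0$, it follows for $t$ close to $\omega$ that
$$
\Lambda\ge\epsilon\quad\Longrightarrow\quad\dot\Lambda\le-\frac{c\,c_\epsilon^2}{2\sigma^2}.\tag{9}
$$
Thus $\Lambda$ is bounded, and all $w_i$ are comparable to $\sigma$. Therefore $S\le C/\sigma$, so $\int^\omega\mathrm dt/\sigma=\infty$ and $\int^\omega\mathrm dt/\beta=\infty$. Now (9) gives $\Lambda\to0$. ∎

### C. Main result

**Theorem 1.** Let Assumptions 1 and 2 hold and apply the law (3). For all $t_0$ and $\iota\ge1$, the set of initial states whose solution ends at a regular jam of index $\iota$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-\iota}$.

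In particular, if all jams are regular, then almost every initial state is either safe or has a solution that ends at a trap.

The proof rescales time at the collision, as is done in celestial mechanics [16]. It then compares two solutions through an indefinite quadratic form, the device behind the inertia theorem [17]. The additional difficulty is that the rescaled system is still singular in $v$ and $e$.

*Proof.* Fix a regular jam of index $\iota$ with $\rho\le0$, and its chart.

*Step 1: The rescaled system.* Use the coordinates $X:=(\theta,v,\zeta,e)$ and set $X_*:=(\theta_*,0,0,0)$. By (8), $\beta$, $z$ and $y$ are smooth functions of $X$ near $X_*$. With $v_s:=0$, the function
$$
\beta S=\beta+\sum_{i\le s}\frac{1+v_i}{\hat b_i}+\beta\sum_{i>s}\frac1{b_i}
$$
is smooth and positive there. Hence $1/S$ and $\nu$ are smooth functions of $X$ as well.

Let a prime denote the derivative in the time $\tau$ given by $\mathrm d\tau=\mathrm dt/\beta$. Put $\pi:=\beta\tilde p=(v,E\zeta)$ and $\kappa_j:=\beta^{M_j-1}(\beta S)^{-M_j}$ for $j\ge2$. From (2), (4), (5) and Lemma 2,
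$$
\begin{aligned}
z'&=\beta\tilde a+\tilde\Gamma\pi,&\theta'&=\beta Q,\\
\beta'&=\gamma'+\langle E\zeta,\zeta'\rangle-\sum_{i<s}w_i',&\beta v_i'&=(1+v_i)\beta'-(1+v_i)^2w_i',\\
\kappa_je_j'&=-(1+\|e_j\|^2/S)^{M_j}G_je_j+\tilde h_j/S.
\end{aligned}\tag{10}
$$
All right-hand sides are Lipschitz functions of $X$ on $\{\beta\ge0\}$ near $X_*$, and they vanish at $X_*$.

Let $\mathcal O:=\{\|X-X_*\|<\varepsilon,\ \beta\ge0\}$. We write $o(1)$ for quantities that tend to zero with $\varepsilon$, uniformly on $\mathcal O$. We write $\doteq$ for equality up to a function that vanishes at $X_*$ and has Lipschitz constant $o(1)$ on $\mathcal O$. If $\Phi,\Psi$ are Lipschitz and $\Psi(X_*)=0$, then $\Phi\Psi\doteq\Phi(X_*)\Psi$. In particular, $\beta\doteq\gamma/s$ and $\kappa_j\doteq0$ for $j\ge2$.

To treat the singular equations together, set
$$
(\phi_1,\kappa_1,A_1):=\big(v,\beta,(I+\mathbf 1\mathbf 1^\top)^{-1}\big),\qquad(\phi_j,A_j):=(e_j,I)\quad(j\ge2),
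$$
where $\mathbf 1$ is the vector of ones and empty blocks are omitted. Let $\Pi:=(v,E\zeta,e)$, and let $\mathcal G$ be the positive definite matrix $\operatorname{diag}(\tilde\Gamma,G_2,\dots,G_r)$ evaluated at $X_*$. Applying the product rule above to (10) gives
$$
\begin{aligned}
\zeta'&\doteq(\mathcal G\Pi)_\zeta+\gamma\,c_\zeta,&\qquad\kappa_jA_j\phi_j'&\doteq-(\mathcal G\Pi)_j+\gamma\,c_j,\\
\theta'&\doteq\gamma\,c_\theta,&\gamma'&\doteq\rho\gamma/s,
\end{aligned}\tag{11}
$$
with constant vectors $c_\zeta,c_j,c_\theta$. The subscripts on $\mathcal G\Pi$ select the blocks of $\zeta$ and $\phi_j$.

Along solutions in $\mathcal O$, the quantities $\zeta'$, $\theta'$, $\gamma'$, $\beta'$ and $\beta v'$ are $o(1)$. For $j\ge2$, the function $\kappa_j$ does not depend on $e$ and contains the factor $\beta^3$. Hence $\kappa_j'=o(1)$ for all $j$.

*Step 2: The fast variables eventually have bounded velocity.* Consider a solution that stays in $\mathcal O$ for all $\tau\ge0$. Let $m_j:=\langle\phi_j',A_j\phi_j'\rangle^{1/2}$ and $\bar m:=\max_jm_j$, with $\bar m:=0$ if there are no fast variables. By (10), $\phi_j'$ is locally Lipschitz in $\tau$. Differentiating the equation for $\phi_j$ in (11) gives, almost everywhere,
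$$
\kappa_jA_j\phi_j''=-\mathcal G_{jj}\phi_j'+o(1)(1+\bar m).
$$
The block $\mathcal G_{jj}$ is positive definite. If $\bar m\ge1$ and $j$ is a maximizing index, then $\kappa_jm_j'\le-c\,m_j$ for small $\varepsilon$. As $0<\kappa_j\le1$, we obtain $\bar m'\le-c\,\bar m$ almost everywhere on $\{\bar m\ge1\}$. Thus $\bar m\le1$ for all large $\tau$.

*Step 3: Solutions that stay in $\mathcal O$ lie on a Lipschitz graph.* Let $\mathcal S$ be the set of points with $\beta>0$ whose solution stays in $\mathcal O$ and satisfies $\bar m\le1$ for all $\tau\ge0$. Take two solutions $X,\hat X$ starting in $\mathcal S$, and denote differences at equal $\tau$ by $\Delta$. We have
$$
\kappa_j(X)A_j\Delta\phi_j'=\Delta(\kappa_jA_j\phi_j')-(\Delta\kappa_j)A_j\hat\phi_j'.
$$
Here $\hat\phi_j'$ is bounded and $|\Delta\kappa_j|\le|\Delta\gamma|+o(1)\|\Delta X\|$. Therefore (11) yields
$$
\Delta\zeta'=(\mathcal G\Delta\Pi)_\zeta+R_\zeta,\qquad\kappa_j(X)A_j\Delta\phi_j'=-(\mathcal G\Delta\Pi)_j+R_j,
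$$
where $R_\zeta$, $R_j$ and $\Delta\theta'$ are bounded in norm by $C|\Delta\gamma|+o(1)\|\Delta X\|$. Also, $\Delta\gamma'=\rho\Delta\gamma/s+o(1)\|\Delta X\|$.

For $K\ge1$, define
$$
J:=\langle\Delta\zeta,E\Delta\zeta\rangle-\sum_j\kappa_j(X)\langle\Delta\phi_j,A_j\Delta\phi_j\rangle-\|\Delta\theta\|^2-K|\Delta\gamma|^2 .
$$
Since $\rho\le0$ and $\kappa_j'=o(1)$,
$$
J'\ge2\langle\Delta\Pi,\mathcal G\Delta\Pi\rangle-C|\Delta\gamma|\,\|\Delta X\|-K\,o(1)\|\Delta X\|^2,
$$
with $C$ independent of $K$ and $\varepsilon$. If $J\ge0$, then $\|\Delta\theta\|\le\|\Delta\zeta\|$ and $|\Delta\gamma|\le K^{-1/2}\|\Delta\zeta\|$. In particular, $\|\Delta X\|^2\le2\|\Delta\Pi\|^2$. We choose first $K$ large and then $\varepsilon$ small, and obtain
$$
J\ge0\quad\Longrightarrow\quad J'\ge c\|\Delta\Pi\|^2\ge cJ .
$$
A positive $J(0)$ would thus grow exponentially, although $J\le4\varepsilon^2$. Hence $J(0)\le0$, and any two points of $\mathcal S$ satisfy
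$$
\|\Delta\zeta_+\|^2\le C\big(\|\Delta\zeta_-\|^2+\|\Delta v\|^2+\|\Delta e\|^2+\|\Delta\theta\|^2\big).
$$
Each slice $\mathcal S\cap\{t=t_1\}$ is therefore the graph of a Lipschitz function of $(v,\zeta_-,e,\eta)$, defined on a subset of $\mathbb R^{n-\iota}$.

*Step 4: A countable covering.* Let $\mathcal W$ be the open set of points $(\theta,y)$ in the chart with $\|\theta-\theta_*\|<\varepsilon$. Suppose that a solution ends at a jam in $\mathcal W$. By Proposition 2 and Lemma 3, $(v,\zeta,e)\to0$ and $\tau\to\infty$. The solution thus eventually stays in $\mathcal O$. By Step 2, it belongs to $\mathcal S$ at some rational time $t_1>t_0$.

The regular jams of index $\iota$ with $\rho\le0$ form a subset of a Euclidean space, so countably many of the sets $\mathcal W$ cover them. By Proposition 2(iii), no solution ends at a regular jam with $\rho>0$. The map $X\mapsto x$ on $\{\beta>0\}$ and the backward flow from $t_1$ to $t_0$ are locally Lipschitz on their open domains. Pulling back the countably many graphs from Step 3 proves the first claim. The second follows from Proposition 2, since these sets have Lebesgue measure zero. ∎

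### D. Comparison with arbitrary feedback

The next result allows the feedback to depend on the full state and to be designed with knowledge of the model and of the future. Its proof is a degree argument in the manner of Ważewski [18].

**Theorem 2.** Let Assumption 1a) hold, let $b_i=b_i(t,y)$ be smooth, and let $(T,y_*)$ be a closing regular jam of index $\iota$. For every locally Lipschitz feedback $\mu:\mathcal D\to\mathbb R^m$ and all $t_0<T$ sufficiently close to $T$,
$$
\mathcal H^{n-\iota}(\mathcal L(t_0))>0 .
$$

*Proof.* In Lemma 1, we may take $\theta=t$. Then $\gamma(T)=0$ and $\gamma(t)>0$ for $t<T$ close to $T$. Let the chart contain the closed box on which $|t-T|$, $|w_i|$ for $i<s$, and $\|\zeta_\pm\|$ are at most $R$. Points of $\Omega$ in the chart satisfy
$$
\sum_{i\le s}w_i+\tfrac12\|\zeta_-\|^2=\gamma(t)+\tfrac12\|\zeta_+\|^2,\qquad w_i>0.\tag{12}
$$
Choose $0<\delta<R/3$ and $t_1\in(T-R,T)$ such that $\gamma>0$ on $[t_1,T)$ and such that (12) forces $w_i,\|\zeta_-\|<R$ whenever $t\in[t_1,T]$ and $\|\zeta_+\|\le2\delta$.

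Let $\Omega':=\Omega\cap\{t_1\le t\le T\}$, and let $\mathcal K$ consist of the points of $\Omega'$ in the box with $\|\zeta_+\|<\delta$. This set is open in $\Omega'$, and its relative boundary lies in $\{\|\zeta_+\|=\delta\}$.

If $\iota=0$, then $\mathcal K$ is also closed in $\Omega'$. By (12), it is empty at time $T$ and nonempty at all times in $[t_1,T)$. Every state with $(t_0,y)\in\mathcal K$ is lost, which proves the claim.

Let $\iota\ge1$. Define a continuous map $\Theta:\Omega'\to\mathbb R^\iota\cup\{\infty\}\cong\mathbb S^\iota$ by $\Theta:=\zeta_+/(\delta-\|\zeta_+\|)$ on $\mathcal K$ and $\Theta:=\infty$ elsewhere. By (12), $\Theta$ omits zero at time $T$.

Write $x=(y,\vartheta)$, and fix parameters $(v,\zeta_-,\vartheta)$ with
$$
\|v\|<\tfrac12,\qquad\|\zeta_-\|^2<\gamma(t_0),\qquad\|\vartheta\|<1.
$$
Letting $\zeta_+$ range over $\|\zeta_+\|\le2\delta$ and defining $w$ by (8) gives an $\iota$-dimensional disc of initial states at time $t_0$. On its boundary, $\sigma\ge2\delta^2$. All these boundaries therefore lie in one compact subset of $\mathcal D$, independent of $t_0$ and of the parameters. For $t_0$ close to $T$, the solutions starting there exist up to time $T$ and remain in the chart with $\|\zeta_+\|>\delta$. Along them, $\Theta=\infty$.

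Suppose that the disc contains no lost state. Composing the flow with $\Theta$ then gives a homotopy of maps from the disc, with its boundary collapsed, to $\mathbb S^\iota$. The map has degree one at time $t_0$ and omits zero at time $T$, which is impossible.

Thus every disc meets $\mathcal L(t_0)$. The locally Lipschitz map $x\mapsto(v,\zeta_-,\vartheta)$ sends a part of $\mathcal L(t_0)$ onto a nonempty open subset of $\mathbb R^{n-\iota}$. The claim follows. ∎

The hypothesis on the jams in the following corollary is generic by Proposition 1.

**Corollary 1.** Let Assumptions 1 and 2 hold with $b_i=b_i(t,y)$. Suppose that every jam is regular and has $\rho\ne0$.

(i) If there is no closing jam, then every initial state is safe under (3).

(ii) Otherwise, let $\iota_*$ be the least index of a closing jam. Then
$$
\max_{t_0}\dim_H\mathcal L(t_0)=n-\iota_*
$$
for the law (3), and this maximum is at least $n-\iota_*$ for every locally Lipschitz feedback.

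(iii) The following statements are equivalent.

- a) Under (3), almost every initial state is safe at every initial time.
- b) Some locally Lipschitz feedback has this property.
- c) There is no closing trap.

*Proof.* By Proposition 2, every lost solution of (1), (3) ends at a closing jam. This gives (i). Together with Theorem 1, it gives the upper bound in (ii) and shows that c) implies a). Theorem 2 gives the lower bounds in (ii). For $\iota=0$, it shows that b) implies c). Clearly, a) implies b). ∎

No genericity is needed for pairwise contacts of convex obstacles, and these obstacles may react to the output.

**Corollary 2.** Let Assumptions 1 and 2 hold with $m\ge2$. Suppose that exactly two constraints are active at every jam, each with a nonzero gradient and a positive definite Hessian in $y$. Then, under (3), $\dim_H\mathcal L(t_0)\le n-m+1$ for all $t_0$. In particular, almost every initial state is safe.

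*Proof.* At a jam, the two gradients point in opposite directions and $H$ is positive definite. Every jam is thus regular of index $m-1$. Apply Proposition 2 and Theorem 1. ∎

For instance, two balls that stay clear of a smooth outer wall cannot squeeze the output between them, except from a null set of joint initial states. This holds for every pursuit law $q$ allowed by Assumption 1.

## IV. Discussion

We relate the results to CBF-based control and to funnel control, and then state their limits.

### A. Model-free CBF-based control

In [1], the inputs $k\nabla b/b$ form a subset of the CBF-based controls, and their safety is explained by that inclusion. Theorem 1 shows that the same inputs remain effective for safe sets that have no CBF. The modularity of [1] is retained. For $r=1$, any locally Lipschitz nominal input and any locally Lipschitz gain $k(t,y)>0$ are allowed, since they can be absorbed into $f$ and $g$. Merely measurable selections are not covered, because Step 3 uses Lipschitz dependence.

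### B. Funnel control without a planner

If the future of the constraints is known, one can plan a path and track it inside a funnel, as suggested in [2, Rem. 5]. The law (3) needs no such path. Under the hypotheses of Corollary 1, it fails on a set of positive measure only if a component of the safe set is crushed.

A regular jam of $s$ obstacles with positive definite Hessians has index $m+1-s$. A trap formed by such obstacles alone thus requires $m+1$ of them.

### C. Scope of the guarantees

The optimality in Corollary 1 concerns the worst initial time. From an earlier time, a controller with preview may evacuate a region before it closes, and (3) makes no attempt to do so.

The lost set depends on the unknown system. "Almost every" refers to the full state, including $\eta$. Along a safe solution, the input is bounded on bounded intervals, but we give no bound that is uniform in time or in the initial state. Measurements are assumed exact, and the exponents $M_j$ have not been optimized.

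## V. Examples

The following two examples can be solved by hand. Their safe sets are unbounded, which keeps the formulas short.

*A closing passage.* Let $\dot y=gu$ in $\mathbb R^2$, where $g$ is the rotation by an unknown angle $|\varphi|<\pi/2$. These are the position dynamics of the vessel in [1] with frozen heading and no drift. Take
$$
b=1-t+\tfrac12(y_1^2-y_2^2),\qquad u=k\nabla b/b .
$$
At $t=1$, the passage closes in a regular jam of index one. With $\mathrm d\tau=\mathrm dt/b$,
$$
y'=k\,g\operatorname{diag}(1,-1)\,y,\qquad b'=-b+k\cos\varphi\,\|y\|^2 .
$$
The matrix $g\operatorname{diag}(1,-1)$ is the reflection in the line at angle $\varphi/2$. The components of $y$ along and across this line are $y_\pm=y_\pm^0e^{\pm k\tau}$.

Let $t_0=0$. If $y_+^0\neq0$, then $b$ eventually grows and the state is safe. If $y_+^0=0$, the solution ends at the jam. The lost set is thus a line segment whose direction depends on the unknown angle. For $(y_+^0,y_-^0)=(\epsilon,0)$ with small $\epsilon>0$,
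$$
b=(1+O(\epsilon^2))e^{-\tau}+\frac{k\cos\varphi}{1+2k}\,\epsilon^2e^{2k\tau}.
$$
The peak of $\|u\|=k\epsilon e^{k\tau}/b$ is therefore of order $\epsilon^{-1/(1+2k)}$ as $\epsilon\to0$.

*A degenerate jam.* Let $\dot y=u$ in $\mathbb R$, $b=1-t+y^3$ and $u=\nabla b/b$. The safe set is a half-line at all times, and (R2) fails at $(t,y)=(1,0)$. Since $y\equiv0$ solves the closed loop on $[0,1)$, solutions with $-1<y(0)<0$ stay negative. They satisfy $b<1-t$ and are all lost. A degenerate jam can thus attract an open set although no component vanishes.

## VI. Conclusion

We have analyzed model-free barrier feedback in safe sets that change topology, for the systems of arbitrary relative degree in Assumption 1. Collisions occur only at jams, and the index of a regular jam bounds the codimension of the states that it attracts. For generic time-varying constraints, closing traps are the only obstruction to almost-everywhere safety. In the worst case over the initial time, neither a model nor preview lets a locally Lipschitz feedback lose a set of smaller dimension. Open questions are the treatment of degenerate jams by modified barriers and general estimates for the measure of the states that require large inputs.

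## References

[1] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[2] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[3] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019.

[4] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[5] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[6] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

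[7] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[8] J. Kirchhoff, "On funnel control with star-shaped funnels," arXiv:2611.13824, 2026.

[9] F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, "Control of nonlinear systems under multiple time-varying output constraints: A single funnel approach," arXiv:2307.06465, 2023.

[10] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. Learning Theory*, 2016.

[12] H. Th. Jongen, P. Jonker, and F. Twilt, "Critical sets in parametric optimization," *Math. Program.*, vol. 34, 1986.

[13] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014.

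[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[15] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[16] R. McGehee, "Triple collision in the collinear three-body problem," *Invent. Math.*, vol. 27, 1974.

[17] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

[18] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, vol. 20, 1947.
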